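\documentclass[aps,pra,twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\braket}[2]{\langle #1|#2\rangle}
\newcommand{\aver}[1]{\langle #1\rangle}
\newcommand{\PUA}{P^{?}}
\newcommand{\PME}{P^{\mathrm{ME}}}

\begin{document}

\title{Programmable discrimination of qubit states by counting singlets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A programmable discriminator receives copies of two unknown states at
its program ports and has to tell which of the two is present at its
data port. Sent\'{\i}s, Bagan, Calsamiglia and Mu\~noz-Tapia found its
optimal unambiguous and minimum-error performance for any numbers of
pure qubits by evaluating Wigner $6j$ symbols. We prove their formulas
with a short counting argument that uses no coupling of angular
momenta. The squared overlaps that govern the problem are products of
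two probabilities that $k$ randomly placed singlets miss the data port.
The same count gives their asymptotic error probability for mixed
states, including the $1/n$ term, with a proven bound on the remainder.
\end{abstract}

\maketitle

\section{Introduction}

We often recognize an object by comparing it with samples, without
having a description of any of them. The quantum version of this task
is programmable discrimination~\cite{bergou-hillery}. Two program ports
receive copies of two unknown states, a data port receives copies of
one of them, and a joint measurement has to decide which. In the
minimum-error approach the machine always answers, and one minimizes
the probability $\PME$ that it is wrong. In the unambiguous approach it
may never be wrong, and one minimizes the probability $\PUA$ that it
declines to answer.

The qubit problem was solved by Sent\'{\i}s, Bagan, Calsamiglia and
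Mu\~noz-Tapia~\cite{sentis}. Their main exact result gives $\PUA$ and
$\PME$ for pure states and any number of copies at each port. They also
reduced the mixed-state problem to small blocks and derived several
asymptotic rates.

The difficulty lies in finding the angles between two overlapping
symmetric subspaces. In Ref.~\cite{sentis} the spins of the three ports
are coupled in two different orders, and the angles are read from the
value of a $6j$ symbol. The extensions to higher
dimension~\cite{akimoto,zhou} reduce to the same symbol. Earlier,
Hayashi, Horibe and Hashimoto had treated a single data
copy~\cite{hayashi}, and He and Bergou had obtained the angles for
equally loaded program ports~\cite{he-bergou}. The latter avoid $6j$
symbols by arranging the basis vectors in chains and using a mirror
symmetry, successive rotations and trace invariants; that symmetry is
lost when the loads differ.

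Here we write down the eigenvectors that determine the angles and
obtain each eigenvalue as the fraction of surviving terms in an
average. A dimension count shows that none is missing. No coupled
basis, Clebsch--Gordan series or Racah formula is needed, and unequal
loads cost no extra work. The ingredients are classical. Products of
singlets and their description by polynomials go back to valence-bond
theory~\cite{rumer}, and the rule that a symmetrizer annihilates a
singlet underlies the calculus of spin networks~\cite{penrose}. Our
contribution is to observe that, for singlets joining the two program
ports, this one rule solves the problem.

For mixed states with one data copy, the $1/n$ term of the error
probability comes in Ref.~\cite{sentis} from a long expansion that is
only outlined. Fanizza, Mari and Giovannetti extended it to unequal
purities, using $6j$ symbols and computer algebra~\cite{fanizza}. A
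shorter route appears in Ref.~\cite{learning}, where the sectors with
equal program spins are related to the pure problem and the sum over
sectors is replaced by its dominant term. We borrow the idea of
reducing to the pure problem, and use our count to control all the
sectors.

Section~\ref{sec:pure} contains the proof for pure states, and
Sec.~\ref{sec:limits} derives its limits. Sections~\ref{sec:mixed}
and~\ref{sec:n1n} deal with known purity and Sec.~\ref{sec:universal}
with unknown purity. After the conclusions, two appendices give the
formulas for unequal loads and for specific purity priors.

\section{Pure states}\label{sec:pure}

We keep most of the notation of Ref.~\cite{sentis}, including
$[\psi]=\ket{\psi}\bra{\psi}$. The program ports $A$ and $C$ hold $n_A$
copies of $\ket{\psi_1}$ and $n_C$ copies of $\ket{\psi_2}$, where the
two states are independent and uniformly distributed. The data port $B$
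holds $n_B\ge1$ copies of either state, with equal probabilities. We
put $N=n_A+n_B+n_C$ and label the ports so that $n_A\ge n_C\ge0$.

Let $S_X$ be the average of all permutations of the qubits in $X$,
i.e., the projector onto their symmetric subspace. For $L$ qubits this
subspace has dimension $L+1$, and
$\int d\psi\,[\psi]^{\otimes L}=S_X/(L+1)$. The machine therefore has
to distinguish $\sigma_1=\Pi_1/d_1$ from $\sigma_2=\Pi_2/d_2$, where
\begin{align}
\Pi_1&=S_{AB}\otimes S_C, & d_1&=(n_A+n_B+1)(n_C+1),\nonumber\\
\Pi_2&=S_A\otimes S_{BC}, & d_2&=(n_A+1)(n_B+n_C+1).
\end{align}

The only other input is the solution for two \emph{known} pure states.
If they have overlap of modulus $c$ and occur with weights
$\eta_1\ge\eta_2$, the least weights of an error~\cite{helstrom} and of
an inconclusive answer~\cite{jaeger} are, respectively,
\begin{gather}
\tfrac12\Big[\eta_1+\eta_2
 -\sqrt{(\eta_1+\eta_2)^2-4\eta_1\eta_2c^2}\Big],\label{two-me}\\
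2\sqrt{\eta_1\eta_2}\,c\qquad(\text{if } c^2\le\eta_2/\eta_1).
\label{two-ua}
\end{gather}
We reduce our problem to this one by diagonalizing $\Pi_1\Pi_2\Pi_1$.

Fix $0\le k\le n_C$ and a symmetric vector $\ket{\phi}$ of $N-2k$
qubits. Join $k$ qubits of $A$ to $k$ qubits of $C$ by singlets
$\ket{01}-\ket{10}$, each with its first end in $A$, and put
$\ket{\phi}$ on all the other qubits. Call the result $\ket{v}$. Since
$\ket{\phi}$ is symmetric, a permutation acts on $\ket{v}$ only by
relocating the ends of the singlets.

Thus $\Pi_1\ket{v}$ is the uniform average over all placements of the
first ends in $AB$ and of the second ends in $C$. Apply $\Pi_2$ to one
term of this average. If some first end lies in $B$, that singlet is
contained in $BC$, and $S_{BC}$ annihilates the term. Otherwise the
term differs from $\ket{v}$ by permutations within $A$ and within $C$,
which $\Pi_2$ absorbs, and we get $\Pi_2\ket{v}$. The same holds with
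the roles of $A$ and $C$ exchanged, so
\begin{equation}\label{key}
\Pi_2\Pi_1\ket{v}=\alpha_k\Pi_2\ket{v},\qquad
\Pi_1\Pi_2\ket{v}=\beta_k\Pi_1\ket{v},
\end{equation}
where $\alpha_k$ and $\beta_k$ are the probabilities that $k$ distinct
random positions in $AB$, respectively $BC$, all miss $B$. Applying
$\Pi_1$ to the first relation and using the second, we find
$(\Pi_1\Pi_2\Pi_1)\,\Pi_1\ket{v}=c_k^2\,\Pi_1\ket{v}$ with
\begin{equation}\label{ck}
c_k^2=\alpha_k\beta_k=
\frac{\binom{n_A}{k}}{\binom{n_A+n_B}{k}}\,
\frac{\binom{n_C}{k}}{\binom{n_B+n_C}{k}}.
\end{equation}

To count these eigenvectors, we check that the linear map
$\ket{\phi}\mapsto\Pi_1\ket{v}$ is injective. Contract each qubit of
$AB$ with $\bra{0}+z\bra{1}$ and each qubit of $C$ with
$\bra{0}+z'\bra{1}$. This product bra absorbs $\Pi_1$, so it sends
$\Pi_1\ket{v}$ to the polynomial $(z'-z)^kF(z,z')$, where $F$ is the
contraction of $\ket{\phi}$. If $\Pi_1\ket{v}=0$, then $F=0$. But
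$F(z,z)=\sum_l\binom{N-2k}{l}\phi_lz^l$, where $\phi_l$ is the common
amplitude of the strings with $l$ ones, and hence $\ket{\phi}=0$.

The eigenvalue $c_k^2$ thus has multiplicity at least $N+1-2k$. The
$c_k$ are positive and strictly decreasing, and
\begin{equation}
\sum_{k=0}^{n_C}(N+1-2k)=d_1 .
\end{equation}
So these multiplicities are exact, and we have found the whole spectrum
on the range of $\Pi_1$.

The last step is the usual construction of Jordan bases. Take an
orthonormal eigenbasis $\ket{e_\mu}$ of that range, with eigenvalues
$c_{k(\mu)}^2$, and set $\ket{f_\mu}=\Pi_2\ket{e_\mu}/c_{k(\mu)}$. Then
$\braket{f_\mu}{f_\nu}=\delta_{\mu\nu}$ and
$\braket{e_\mu}{f_\nu}=c_{k(\mu)}\delta_{\mu\nu}$. A vector in the
range of $\Pi_2$ that is orthogonal to $\ket{f_\mu}$ is also orthogonal
to $\ket{e_\mu}$. Therefore
\begin{equation}\label{jordan}
\Pi_1=\sum_\mu[e_\mu],\qquad \Pi_2=\sum_\mu[f_\mu]+\Pi_0,
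\end{equation}
where $\Pi_0$ is a projector of rank $d_2-d_1$, and its range and the
spans of the pairs $\{\ket{e_\mu},\ket{f_\mu}\}$ are mutually
orthogonal. Measuring which of these subspaces the input lies in leaves
both $\sigma_1$ and $\sigma_2$ unchanged, so it may be done first. The
outcome $\Pi_0$ identifies $\sigma_2$, and every other outcome leaves
two known pure states with weights $\eta_i=1/(2d_i)$. It only remains
to add their contributions.

For $n_A=n_C=n$ and $n_B=m$ the two weights are equal. The pairs of
type $k$ have overlap and total probability
\begin{equation}\label{ckpk}
c_k=\frac{\binom nk}{\binom{n+m}{k}},\qquad
p_k=\frac{2n+m+1-2k}{(n+1)(n+m+1)},
\end{equation}
and Eqs.~\eqref{two-me} and~\eqref{two-ua} give
\begin{align}
\PME&=\frac12\sum_{k=0}^np_k\Big(1-\sqrt{1-c_k^2}\Big),\label{me}\\
\PUA&=\sum_{k=0}^np_kc_k=1-\frac{nm}{(n+1)(m+2)}.\label{ua}
\end{align}
The last sum telescopes. Indeed, let
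$g_k=(n+m+1-k)(2n+m+2-2k)c_k$, with $c_{n+1}=0$. From
$(n+m-k)c_{k+1}=(n-k)c_k$ we get $g_k-g_{k+1}=(m+2)(2n+m+1-2k)c_k$, so
the sum is $g_0/[(m+2)d_1]$.

Equations~\eqref{me} and~\eqref{ua} are the formulas of
Ref.~\cite{sentis}, whose summation index is our $n-k$. The sums for
arbitrary $n_A,n_B,n_C$ are written out in Appendix~\ref{app:loads}.

As an illustration, take one copy per port. The end of a single singlet
misses $B$ half of the time, so $c_1=1/2$. With $p_0=2/3$ and $p_1=1/3$
we recover $\PUA=5/6$~\cite{bergou-hillery} and
$\PME=\frac12[1-1/(2\sqrt3)]$.

\section{Asymptotic regimes for pure states}\label{sec:limits}

Suppose first that $n\to\infty$ with $m$ fixed; implied constants may
depend on $m$. Equation~\eqref{ua} gives $\PUA\to2/(m+2)$. For the
error probability, put $h=n+(m+1)/2$, $t_k=1-k/h$ and
$\delta_i=i-(m+1)/2$. Pairing the factors $i$ and $m+1-i$ of
$c_k=\prod_{i=1}^m(n-k+i)/(n+i)$, we obtain
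\begin{equation}
c_k^2=\prod_{i=1}^m\frac{h^2t_k^2-\delta_i^2}{h^2-\delta_i^2}.
\end{equation}
Each factor lies in $[0,1]$ and differs from $t_k^2$ by
$(1-t_k^2)\,O(n^{-2})$. Hence
$1-c_k^2=(1-t_k^{2m})[1+O(n^{-2})]$. Since
$p_k=(2t_k/h)[1-1/n+O(n^{-2})]$, it follows that
\begin{equation}
\PME=\frac12-\Big[1-\frac1n+O(n^{-2})\Big]\frac1h\sum_{k=0}^nG(t_k),
\end{equation}
where $G(t)=t\sqrt{1-t^{2m}}$.

This function is $\sqrt{1-t}$ times a smooth function on $[0,1]$, so
$G''(t)=O((1-t)^{-3/2})$. The trapezoidal rule therefore errs by
$O((kh)^{-3/2})$ on $[t_{k+1},t_k]$ for $k\ge1$, and by $O(h^{-3/2})$
on $[t_1,1]$. The interval $[0,t_n]$ and the end term $G(t_n)/h$
contribute $O(h^{-2})$. Up to $O(n^{-3/2})$ we may thus replace
$h^{-1}\sum_kG(t_k)$ by the beta integral $\int_0^1G(t)\,dt$, which
yields
\begin{equation}\label{pure-sub}
\PME=\frac12-\frac{\sqrt\pi\,\Gamma(1+\frac1m)}
{4\,\Gamma(\frac32+\frac1m)}\Big(1-\frac1n\Big)+O(n^{-3/2}).
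\end{equation}

If instead $m\to\infty$ with $n$ fixed, then $p_k\to1/(n+1)$, and
$c_k\to0$ for $k\ge1$. Only $k=0$ survives, and we obtain the state
comparison values
\begin{equation}
\PUA\to\frac1{n+1},\qquad \PME\to\frac1{2(n+1)}.
\end{equation}

Finally, let $n=m\to\infty$. For each $k$, the overlap
$c_k=\prod_{i=0}^{k-1}(n-i)/(2n-i)$ tends to $2^{-k}$ and $np_k$ tends
to $3/2$, and neither exceeds its limit. Dominated convergence gives
$n\PUA\to3$ and
\begin{equation}
n\PME\to\frac34\sum_{k=0}^\infty\big(1-\sqrt{1-4^{-k}}\big)
\approx0.882 .
\end{equation}

\section{Mixed states}\label{sec:mixed}

Now let both states have Bloch vectors of known length $0<r<1$, with
independent uniform directions, and let the loads be $n,m,n$. The
inputs have full rank, so no unambiguous answer is possible. The
minimum error is~\cite{helstrom}
\begin{equation}\label{helstrom}
\PME=\tfrac12-\tfrac14\|\sigma_1-\sigma_2\|_1,
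\end{equation}
where $\|\cdot\|_1$ is the trace norm. For general $m$, the result of
Ref.~\cite{sentis} is a block decomposition of this norm. We reproduce
its derivation in condensed form and claim no novelty for this section.

Put $\lambda_\pm=(1\pm r)/2$ and $\theta=\lambda_-/\lambda_+$. The
space of $L$ qubits splits into spin multiplets. Counting the
eigenvectors of $J_z$ shows that spin $j$ occurs
\begin{equation}\label{nu}
\nu_j^L=\binom{L}{\frac L2-j}-\binom{L}{\frac L2-j-1}
=\frac{2j+1}{L+1}\binom{L+1}{\frac L2-j}
\end{equation}
times. For a state $\rho$ along the $z$ axis,
$\rho^{\otimes L}=\lambda_+^{L/2+J_z}\lambda_-^{L/2-J_z}$ preserves
every multiplet. By Schur's lemma, its average over rotations acts
there as its mean eigenvalue,
\begin{equation}\label{C}
C_j^L=\frac{\lambda_+^{L/2+j+1}\lambda_-^{L/2-j}\,(1-\theta^{2j+1})}
{(2j+1)\,r}.
\end{equation}
Regarding the spins $j_X$ as operators, we thus have
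\begin{equation}\label{sigma-mixed}
\sigma_1=C^{n+m}_{j_{AB}}C^n_{j_C},\qquad
\sigma_2=C^n_{j_A}C^{n+m}_{j_{BC}}.
\end{equation}

Both operators preserve each product of three multiplets, one from each
port, and commute with the total spin. They therefore split into blocks
that depend only on $\xi=(j_A,j_B,j_C,J)$, where $J$ is the total spin.
Each block is repeated
$\gamma_\xi=\nu^n_{j_A}\nu^m_{j_B}\nu^n_{j_C}(2J+1)$ times. Let
$\sigma_1^{(\xi)}$ and $\sigma_2^{(\xi)}$ be the diagonal matrices
with entries~\eqref{sigma-mixed}, indexed by $j_{AB}$ and $j_{BC}$
respectively. Then
\begin{equation}\label{blocks}
\PME=\frac12-\frac14\sum_\xi\gamma_\xi
\big\|\sigma_1^{(\xi)}
-\Lambda^{(\xi)}\sigma_2^{(\xi)}\Lambda^{(\xi)T}\big\|_1,
\end{equation}
where $\Lambda^{(\xi)}$ is the orthogonal matrix relating the two
bases. By the definition of the $6j$ symbol~\cite{edmonds}, its entries
are
\[
(-1)^{j_A+j_B+j_C+J}\sqrt{(2j_{AB}+1)(2j_{BC}+1)}
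\left\{\begin{smallmatrix}j_A&j_B&j_{AB}\\ j_C&J&j_{BC}
\end{smallmatrix}\right\}.
\]
This is the block formula of Ref.~\cite{sentis}. We shall not need the
value of any of these entries.

\section{The $n\times1\times n$ limit}\label{sec:n1n}

Let $m=1$ and $n\ge r^{-2}$. In this section implied constants depend
only on $r$. Consider the sector formed by a multiplet of dimension
$x=2j_A+1$ in $A$, the data qubit, and a multiplet of dimension
$y=2j_C+1$ in $C$. A multiplet of dimension $x$ is a copy of the
symmetric subspace of $x-1$ qubits. The projectors onto
$j_{AB}=j_A+\frac12$ and $j_{BC}=j_C+\frac12$ are then the $\Pi_1$ and
$\Pi_2$ of Sec.~\ref{sec:pure}, for the loads $x-1$, $1$, $y-1$.

We first compute their distance. Say $x\ge y$. Equation~\eqref{ck}
reads $c_k^2=(1-k/x)(1-k/y)=1-s_k^2$, where
\begin{equation}
s_k=\sqrt{k(x+y-k)/(xy)} .
\end{equation}
Since $\|[e_\mu]-[f_\mu]\|_1=2s_{k(\mu)}$, Eq.~\eqref{jordan} gives
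\begin{equation}
\|\Pi_1-\Pi_2\|_1=x-y+2\sum_{k=1}^{y-1}(x+y-2k)s_k .
\end{equation}
On the other hand, expanding the cubes and using $s_0=0$ and $s_y=1$,
\[
\sum_{k=1}^y(s_k-s_{k-1})^3
=1+3s_{y-1}^2-3\sum_{k=1}^{y-1}s_k(s_{k+1}^2-s_{k-1}^2).
\]
Here $s_{k+1}^2-s_{k-1}^2=2(x+y-2k)/(xy)$ and
$s_{y-1}^2=1-(x-y+1)/(xy)$, so we have the exact identity
\begin{equation}
\frac{\|\Pi_1-\Pi_2\|_1}{xy}
=\frac43-\frac1{xy}-\frac13\sum_{k=1}^y(s_k-s_{k-1})^3 .
\end{equation}
From $0<s_k^2-s_{k-1}^2\le2/y$ and $s_k^2\ge k/y$ we get
$0<s_k-s_{k-1}\le2/\sqrt{ky}$. Hence, for either order of $x$ and $y$,
\begin{equation}\label{fourthirds}
\frac{\|\Pi_1-\Pi_2\|_1}{xy}=\frac43+O(x^{-3/2}+y^{-3/2}).
\end{equation}

We next compare $\sigma_1-\sigma_2$ with $\Pi_1-\Pi_2$. By
Eqs.~\eqref{C} and~\eqref{sigma-mixed}, on our sector
\begin{equation}
\sigma_1=C^n_{j_A}C^n_{j_C}
\big[R_+(x)\Pi_1+R_-(x)(\openone-\Pi_1)\big],
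\end{equation}
and likewise for $\sigma_2$ with $y$ and $\Pi_2$, where
\begin{align}
R_\pm(x)=\frac{C^{n+1}_{j_A\pm1/2}}{C^n_{j_A}}
&=\lambda_\pm\frac{x}{x\pm1}\,\frac{1-\theta^{x\pm1}}{1-\theta^x}
\nonumber\\
&=\lambda_\pm(1\mp1/x)+O(x^{-2}).
\end{align}
(For $x=1$ we have $\Pi_1=\openone$ and may set $R_-(1)=0$.) Replacing
$R_\pm(x)$ by the constants $\lambda_\pm[1\mp1/(nr)]$ makes an error
$O(\epsilon_x)$, with
\begin{equation}
\epsilon_x=\Big|\frac1x-\frac1{nr}\Big|+x^{-3/2}.
\end{equation}
The two constants differ by $r-1/(nr)\ge0$. Therefore, in operator
norm,
\begin{equation}
\frac{\sigma_1-\sigma_2}{C^n_{j_A}C^n_{j_C}}
=\Big(r-\frac1{nr}\Big)(\Pi_1-\Pi_2)+O(\epsilon_x+\epsilon_y).
\end{equation}
The sector has dimension $2xy$. Taking trace norms, using
Eq.~\eqref{fourthirds} and adding all sectors, we find
\begin{equation}\label{total}
\|\sigma_1-\sigma_2\|_1=\frac43\Big(r-\frac1{nr}\Big)
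+O\Big(\sum_xw_x\epsilon_x\Big),
\end{equation}
where $w_x=x\,\nu_j^nC_j^n$ is the probability that a program port has
spin $j=(x-1)/2$.

To bound the remainder, let $X$ be a sum of $n+1$ independent signs,
each equal to $\pm1$ with probability $\lambda_\pm$.
Equations~\eqref{nu} and~\eqref{C} say that
\begin{equation}
w_x=\frac{x\,(1-\theta^x)}{(n+1)r}\,\Pr(X=x).
\end{equation}
Since $\aver{(X-nr)^2}=(n+1)(1-r^2)+r^2\le n+1$, we have
\begin{equation}
\sum_xw_x\Big|\frac1x-\frac1{nr}\Big|
\le\frac{\aver{|X-nr|}}{n(n+1)r^2}\le\frac1{r^2n^{3/2}} .
\end{equation}
The mean value theorem gives
$x^{-3/2}\le(nr)^{-3/2}+\frac32|1/x-1/(nr)|$, so the whole remainder in
Eq.~\eqref{total} is $O(n^{-3/2})$. With Eq.~\eqref{helstrom} we
conclude that
\begin{equation}\label{mixed-sub}
\PME=\frac12-\frac r3+\frac1{3nr}+O(n^{-3/2}).
\end{equation}
The case $r=1$ is Eq.~\eqref{pure-sub} with $m=1$.

\section{Universal machine}\label{sec:universal}

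If the two purities are unknown and drawn independently from some
prior, the average over the two states still factorizes.
Equations~\eqref{sigma-mixed} and~\eqref{blocks} then hold with each
$C_j^L$ replaced by its mean $\aver{C_j^L}$. The means for the three
priors of Ref.~\cite{sentis} are computed in Appendix~\ref{app:priors}.

\section{Conclusions}

We have rederived the optimal performance of programmable
discriminators for pure qubits, with any number of copies at each port,
from the two relations~\eqref{key}. They replace the recoupling of
three spins and the evaluation of a $6j$ symbol. They also explain why
the squared overlap is a product of two ratios of binomial
coefficients, one for each program port.

For mixed states and one data copy, the same overlaps give
Eq.~\eqref{mixed-sub}. The expansion of recoupling matrices around a
Gaussian peak is replaced by a sum of cubes and a variance bound, which
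also control the error term. For mixed states and several data copies,
the answer remains the block formula~\eqref{blocks}, as in
Ref.~\cite{sentis}.

\appendix

\section{Unequal loads of pure states}\label{app:loads}

The decomposition~\eqref{jordan} was proved for all $n_A\ge n_C$. It
contains $N+1-2k$ pairs with the overlap $c_k$ of Eq.~\eqref{ck} and
weights $\eta_i=1/(2d_i)$. Here $\eta_1\ge\eta_2$, because
$d_2-d_1=n_B(n_A-n_C)$. Adding the contributions~\eqref{two-me} gives
\begin{multline}\label{me-general}
\PME=\frac14\Bigg[1+\frac{d_1}{d_2}-\frac{d_1+d_2}{d_1d_2}\\
\times\sum_{k=0}^{n_C}(N+1-2k)
\sqrt{1-\frac{4d_1d_2\,c_k^2}{(d_1+d_2)^2}}\,\Bigg].
\end{multline}

In the unambiguous approach, the $N+1$ pairs with $k=0$ consist of
identical states and contribute $\eta_1+\eta_2$ each. For $k\ge1$,
Eq.~\eqref{two-ua} applies, since
\[
c_k^2\le\frac{n_C}{n_B+n_C}\le\frac{n_C+1}{n_B+n_C+1}
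\le\frac{d_1}{d_2}=\frac{\eta_2}{\eta_1}.
\]
Hence
\begin{multline}\label{ua-general}
\PUA=\frac{N+1}{2}\Big(\frac1{\sqrt{d_1}}-\frac1{\sqrt{d_2}}\Big)^2\\
+\frac1{\sqrt{d_1d_2}}\sum_{k=0}^{n_C}(N+1-2k)\,c_k .
\end{multline}
Equations~\eqref{me-general} and~\eqref{ua-general} take the form given
in Appendix~A of Ref.~\cite{sentis} on using
$\binom ak/\binom{a+b}{k}=\binom{a+b-k}{b}/\binom{a+b}{b}$ and
replacing $k$ by $n_C-k$.

\section{Averages over the purity}\label{app:priors}

The hard-sphere and Bures priors have densities
$\kappa r^2(1-r^2)^b$ on $[0,1]$, with $(\kappa,b)=(3,0)$ and
$(4/\pi,-1/2)$. The two terms in the numerator of Eq.~\eqref{C} are
exchanged, up to sign, by $r\to-r$, so they combine into one integral
over $-1\le r\le1$. With $t=\lambda_+$, $u=L/2+j+2+b$ and
$u'=L/2-j+1+b$, it reads
\begin{align}
\aver{C_j^L}&=\frac{2\kappa\,4^b}{2j+1}
\int_0^1(2t-1)\,t^{u-1}(1-t)^{u'-1}dt\nonumber\\
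&=2\kappa\,4^b\,\frac{\Gamma(u)\Gamma(u')}{\Gamma(L+4+2b)} .
\end{align}

The Chernoff prior has density $2[(1-r^2)^{-1/2}-1]/(\pi-2)$. We write
$C_j^L$ as the mean of $\lambda_-^{L/2-M}\lambda_+^{L/2+M}$ over
$M=-j,\dots,j$ and integrate each term in the variable $t=\lambda_-$.
This gives
\begin{multline}
\aver{C_j^L}=\frac{2}{(\pi-2)(2j+1)}\sum_{M=-j}^j
\Big[B_{1/2}\big(\tfrac{L+1}2-M,\tfrac{L+1}2+M\big)\\
-2B_{1/2}\big(\tfrac{L+2}2-M,\tfrac{L+2}2+M\big)\Big],
\end{multline}
where $B_{1/2}(u,u')=\int_0^{1/2}t^{u-1}(1-t)^{u'-1}dt$.

\end{document}
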